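# On Robust List Hypothesis Testing with respect to the Hellinger Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $k$ models and samples from an unknown distribution that need not be one of them. A test may name $L$ of the models. It succeeds if one of these is within a slack factor $\gamma$ of the closest model in squared Hellinger distance. We ask how much robustness such a list buys, and show that the optimal slack factor is exactly $2+\sqrt{1+1/L}$ for every $k>L$. The number of samples our test uses is logarithmic in $k$ and does not depend on $L$ or on the domain. For the symmetric chi-squared distance, the optimal slack factor is $1+4/(1+2\sqrt{L(L+1)}-2L)$. Both distances therefore differ from total variation, where lists do not help. Finally, we determine the best success probability as a function of the slack. It is a staircase with infinitely many steps, which accumulate at $3$.

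## I. Introduction

In multiple hypothesis testing we know distributions $p_1,\dots,p_k$ on a domain $\mathcal X$. We observe i.i.d. samples $X_1,\dots,X_m$ from a distribution $p$ and must choose among

$$H_i: p=p_i,\qquad i=1,\dots,k.$$

When a single answer cannot be given reliably, a standard remedy is to return a short list. The idea goes back to list decoding [1], and the optimal list tests for this problem are known [2]. Here the list only compensates for a shortage of samples: once $m$ is large, one answer is enough.

### A. Robust Hypothesis Testing

Now suppose that all the models may be wrong, and that we want the one closest to $p$ in a distance $d$. In general no sample size achieves this for every $p$. One settles for a model $p_j$ with

$$d(p,p_j)\le\gamma\min_i d(p,p_i),\tag{1}$$

and asks how small the slack factor $\gamma$ can be.

For total variation (TV) the answer is $3$. The upper bound can be found in [3]. The lower bound is due to Bousquet, Kane and Moran [4], with a correction by Aamand, Aliakbarpour, Chen and Silwal [5].

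For the squared Hellinger distance and two models, Suresh [6] gave a test with slack $(2+\sqrt2)^2$, and the test of Baraud [7] has slack $3+2\sqrt2$. Modak, Balakrishnan and Suresh [8] proved a lower bound of $2+\sqrt2$ and left the exact value open. For the symmetric $\chi^2$ distance they placed the optimal slack between $3$ and $6+4\sqrt2$. For $k$ models, the estimators of [9], [10] achieve a larger constant factor in squared Hellinger distance, with an additive error of order $(\log k)/m$.

### B. Does a list buy robustness?

The obstruction in [8] does not disappear as $m$ grows. It consists of two models, either of which could be the better one by a factor close to $2+\sqrt2$. A test that could report both would be unaffected. This suggests the following question.

*If a test may name $L$ models, of which only one has to satisfy (1), what is the optimal slack factor?*

In TV a list gains nothing. By [5, Theorem 1.1], a test with a domain-independent sample size cannot beat the factor $3$ with probability more than about $1/k$. Choosing a random entry of a list shows that a list cannot do so with probability more than about $L/k$.

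We have not found the question treated for the Hellinger distance. List-decodable learning [11] also uses lists for robustness, but its aim is to tolerate a majority of outliers.

The main difficulty is the case $k\gg L$. One cannot simply discard models one at a time. A model may be discarded because a surviving model is almost as good, and that survivor may be discarded later, so the slack factors multiply.

### C. Our work

We determine the optimal slack factor $\gamma_L^*$ for every $L$ and for both distances studied in [8].

| Distance | $\gamma^*_L$ | $L=1$ | $L=2$ | $L=3$ | $L=10$ |
|---|---|---|---|---|---|
| Squared Hellinger | $2+\sqrt{1+1/L}$ | 3.414 | 3.225 | 3.155 | 3.049 |
| Symmetric $\chi^2$ | $1+\dfrac{4}{1+2\sqrt{L(L+1)}-2L}$ | 3.188 | 3.106 | 3.074 | 3.024 |

In the Hellinger case, a slack $\gamma>3$ is therefore achievable if $L(\gamma-1)(\gamma-3)>1$, and is not achievable if $L(\gamma-1)(\gamma-3)<1$. The special case $L=1$ shows that the Hellinger lower bound of [8] is tight and that its $\chi^2$ lower bound is not.

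The lower bound (Theorem 2) uses only $L+1$ models and applies to the best entry of the list. The upper bound (Theorem 1) holds for any number of models and controls even the average entry. It has factor $\gamma_L^*+\epsilon$ and additive error $O(\log(k/\delta)/(\epsilon m))$, where $\delta$ is the error probability. Theorem 3 treats the symmetric $\chi^2$ distance, and Theorem 4 gives the tradeoff between slack, list size and success probability.

The list is kept as a queue. While some model beats the current list, that model is appended and the oldest entry is dropped. This resembles best-response dynamics with bounded memory in games [12]. Our main step is an inequality for periodic sequences which shows that the queue must stop.

### D. Notation and Convention

Distributions are identified with their densities with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$, such as counting or Lebesgue measure. The set of all densities is $\Delta(\mathcal X)$. We write

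$$B(p,q)=\int\sqrt{pq}\,d\mu,\qquad H^2(p,q)=1-B(p,q).$$

Also, $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. Logarithms are natural.

## II. Problem Setup

A model class $\mathcal P=\{p_1,\dots,p_k\}$ consists of $k\ge2$ distinct distributions. For a target $p\in\Delta(\mathcal X)$, let $\mathrm{OPT}=\min_i d(p,p_i)$. An *$L$-list test* maps $m$ i.i.d. samples from $p$, possibly at random, to a list $(j_1,\dots,j_L)\in[k]^L$. Repetitions are allowed. The list is *$\gamma$-good* if

$$\min_{\ell\in[L]} d(p,p_{j_\ell})\le\gamma\,\mathrm{OPT}.$$

We call $\mathcal P$ *$(\gamma,L)$-robustly testable* if for every $\delta>0$ there are an $m$ and an $L$-list test that, for every $p$, returns a $\gamma$-good list with probability at least $1-\delta$. Let $\gamma_L^*$ be the infimum of the $\gamma\geq 1$ for which every finite class is $(\gamma,L)$-robustly testable. For $k=2$ and $L=1$ this is the problem of [8], apart from ties, which do not affect the infimum.

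Rescaling $d$ does not change $\gamma_L^*$. In Sections III and IV we take $d=2H^2$, written as

$$d(p,q)=\int\phi(p,q)\,d\mu,\qquad \phi(a,b)=a+b-\sigma(a,b),\qquad \sigma(a,b)=2\sqrt{ab}.$$

Put $s(x)=\sigma(1,x)$ and $f(x)=\phi(1,x)=1+x-s(x)$, and define

$$\gamma_L:=1+\max_{x>0}\frac{s(x)}{1+Lf(x)}.\tag{2}$$

The fraction equals $2/\big(L\sqrt x+(L+1)/\sqrt x-2L\big)$. It is largest at $x=1+1/L$, which gives

$$\gamma_L=2+\sqrt{1+1/L}.$$

We will show that $\gamma_L^*=\gamma_L$. Except for Lemma 1, the proofs use only the following properties, so they can be reused in Section V.

- **(P1)** $\sigma$ is symmetric, homogeneous of degree one, and concave and nondecreasing in each argument. Moreover, $\sigma(1,1)=2$ and $0\le\sigma(a,b)\le2\sqrt{ab}$.
- **(P2)** $\sqrt\phi$ is a metric on $[0,\infty)$, and $\phi(a,b)\le2(\sqrt a-\sqrt b)^2$. Hence $\sqrt d$ is a metric and $d\le4H^2$.
- **(P3)** The maximum in (2) is attained, $\gamma_1<7/2$, and $\gamma_L$ decreases strictly to $3$.

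## III. Upper Bound on $\gamma_L^*$

Let $d_{\min}=\min_{i\ne j}d(p_i,p_j)$.

**Theorem 1.** *Let $\mathcal P$ have $k$ models, and let $L,m\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is a deterministic $L$-list test such that, for every $p$, with probability at least $1-\delta$,*

$$\frac1L\sum_{\ell=1}^L d(p,p_{j_\ell})\le(\gamma_L+\epsilon)\,\mathrm{OPT}+\frac{400\log(k/\delta)}{\epsilon m}.\tag{3}$$

*If $m\ge5200\log(k/\delta)/(\epsilon^2d_{\min})$, then (3) implies that the list is $(\gamma_L+2\epsilon)$-good. In particular, $\gamma_L^*\le\gamma_L$.*

Samples reveal local averages of $p$, but not its fluctuations on very fine scales. We represent such fluctuations by a random variable $R$. For $u,a,b\ge0$, define

$$K(u;a,b)=\sup_{R\ge0,\ \mathbb ER=u}\mathbb E\big[\phi(R,a)-\gamma_L\phi(R,b)\big],$$

and let

$$F_q(j,i)=\int K(q;p_j,p_i)\,d\mu.$$

Informally, $F_q(j,i)$ is the largest value of $d(p,p_j)-\gamma_Ld(p,p_i)$ over targets that look like $q$. The proof has three steps.

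1. We prove a pointwise inequality for $K$ along periodic sequences.
2. We deduce that, for any $q$, the queue finds a list with $\sum_\ell F_q(j_\ell,i)\le0$ for all $i$.
3. We use the samples to construct a $q$ for which this condition implies (3).

### A. An inequality for periodic sequences

Write $g=\gamma_L-1>2$. For $R\ge0$ with $\mathbb ER=1$, let

$$D_R(x)=s(x)-\mathbb E\,\sigma(R,x).$$

By Jensen's inequality, $0\le D_R(x)\le s(x)$. Since $\mathbb E\phi(R,x)=f(x)+D_R(x)$ and $\gamma_L\ge3$,

$$K(1;x,y)\le f(x)-\gamma_Lf(y)+\sup_R\big[D_R(x)-3D_R(y)\big].\tag{4}$$

The function $f$ is convex and nonnegative, with $f(0)=1$ and $f(1)=0$. Define

$$z(y)=f(y)\,\mathbf 1[y\le1]\in[0,1],\qquad G(\pi)=\sup_{x\ge0}\big[\pi s(x)-gf(x)\big].$$

**Lemma 1.**

*(i) There are $x_0>1$ and $\theta\in\{0,1\}$ with the following property. Put $\bar x=\min\{x,x_0\}$ and $e(x)=f(x)-f(\bar x)\ge0$. Then for all $x,y\ge0$ and all $R\geq0$ with mean one,*

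$$D_R(x)-3D_R(y)\le s(\bar x)z(y)+(2-\theta)e(x)+\theta e(y).\tag{5}$$

*(ii) There is $c\in[0,1/2]$ such that $G(\pi)\le g\pi+c\pi(\pi-1/L)$ for all $\pi\in[0,1]$.*

*Proof.* (i) Take $x_0=9/4$ and $\theta=0$. On $[x_0,\infty)$ we have $s'\le2/3$ and $f'=1-s'$, so $s'\le(2-\theta)f'$. As $\sigma$ is nondecreasing,

$$D_R(x)\le D_R(\bar x)+s(x)-s(\bar x)\le D_R(\bar x)+(2-\theta)e(x).\tag{6}$$

It therefore suffices to treat $x\le x_0$, where $2\sqrt x\le3$. Since $1-\mathbb E\sqrt R\in[0,1]$,

$$
\begin{aligned}
D_R(x)-3D_R(y)&=2\big(1-\mathbb E\sqrt R\big)\big(\sqrt x-3\sqrt y\big)\\
&\le2\sqrt x\,(1-2\sqrt y)_+\le s(x)z(y).
\end{aligned}
$$

(ii) Maximizing a quadratic in $\sqrt x$ gives $G(\pi)=2\pi+\pi^2/g$. Since $g=2+1/(gL)$, the claim holds with equality for $c=1/g$. ∎

**Lemma 2.** *For every nonnegative sequence $(x_t)_{t\in\mathbb Z}$ with period $T$ and every $u\ge0$,*

$$\sum_{t=1}^T\frac1L\sum_{\ell=1}^LK(u;x_{t-\ell},x_t)\le0.\tag{7}$$

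*Proof.* All sums over $t$ run over one period, so indices may be shifted freely. If $u=0$, the left side is $-g\sum_tx_t\le0$. Otherwise we may assume $u=1$ by homogeneity. Let

$$z_t=z(x_t),\qquad \pi_t=\frac1L\sum_{\ell=1}^Lz_{t+\ell},\qquad Q=\sum_tz_t\pi_t .$$

By (4) and (5), and since $g\ge2$, the left side of (7) is at most

$$\sum_t\big[\pi_ts(\bar x_t)-gf(x_t)+2e(x_t)\big]\le\sum_t\big[\pi_ts(\bar x_t)-gf(\bar x_t)\big].$$

We claim that

$$\pi_ts(\bar x_t)-gf(\bar x_t)\le(1-z_t)G(\pi_t)-gz_t.\tag{8}$$

If $x_t>1$, then $z_t=0$ and (8) follows from the definition of $G$. If $x_t\le1$, convexity gives $z_t=f(x_t)\le1-x_t$. Hence $s(x_t)=1+x_t-z_t\le2(1-z_t)$. Taking $x=1$ in the definition of $G$ gives $G(\pi_t)\ge2\pi_t$, and (8) follows.

Next, $\sum_t\pi_t=\sum_tz_t$. Expanding the square and using $0\le z_t\le 1$, we get

$$\sum_t\pi_t^2=\frac1L\sum_tz_t^2+\frac2{L^2}\sum_{\ell=1}^{L-1}(L-\ell)\sum_tz_tz_{t+\ell}\le\frac1L\sum_t\pi_t+2Q.\tag{9}$$

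Therefore

$$
\begin{aligned}
\sum_t\big[(1-z_t)G(\pi_t)-gz_t\big]
&\overset{(a)}{\le}-gQ+c\sum_t(1-z_t)\,\pi_t\Big(\pi_t-\frac1L\Big)\\
&\overset{(b)}{\le}-gQ+c\sum_t\pi_t\Big(\pi_t-\frac1L\Big)+\frac{cQ}L\\
&\overset{(c)}{\le}(-g+3c)\,Q\le0 .
\end{aligned}
$$

Here $(a)$ uses Lemma 1(ii) and $\sum_t\pi_t=\sum_tz_t$, $(b)$ drops the term $-c\sum_tz_t\pi_t^2$, and $(c)$ uses (9). The last inequality holds because $3c\le3/2<g$. ∎

### B. The queue

**Lemma 3.** *For every distribution $q$, there is a list $(j_1,\dots,j_L)$ such that*

$$\frac1L\sum_{\ell=1}^LF_q(j_\ell,i)\le0\qquad\text{for all }i\in[k].\tag{10}$$

*Proof.* Start with $i_1=\dots=i_L=1$. At each time $t>L$, look for an index $i$ with

$$\frac1L\sum_{\ell=1}^LF_q(i_{t-\ell},i)>0 .$$

If there is none, output $(i_{t-L},\dots,i_{t-1})$, which satisfies (10). Otherwise set $i_t=i$ and continue.

Suppose that this never stops. The displayed average has finitely many possible values, so its positive values are at least some $\tau>0$. Fix $T>L$ and extend $i_1,\dots,i_T$ periodically. Apply Lemma 2 at each point of $\mathcal X$, with $u=q$ and $x_t=p_{i_t}$, and integrate. For the periodic sequence this gives

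$$\sum_{t=1}^T\frac1L\sum_{\ell=1}^LF_q(i_{t-\ell},i_t)\le0 .$$

The terms with $t>L$ are unaffected by the periodic extension, so each is at least $\tau$. Taking $R$ constant in the definition of $K$ shows that each of the first $L$ terms is at least $-2\gamma_L$. Thus $(T-L)\tau\le2\gamma_LL$, which fails for large $T$. ∎

### C. Choosing $q$ from the samples

The idea of replacing $p$ by a surrogate that satisfies finitely many one-sided constraints comes from [4]. For TV, such surrogates were recently built by multiplicative weights [13], [14]. We follow [13] in using one fresh sample per round, and we average the iterates as in [15]. The update below is chosen to give an error of order $1/m$ for arbitrary concave constraints.

**Lemma 4.** *Let $\mathcal A$ be a finite set, and let $\Psi_1,\dots,\Psi_J$ be continuous concave functions on $\Delta(\mathcal A)$. Define*

$$\Psi_\nu^+(q)=\max_{r\in\Delta(\mathcal A)}\big[\Psi_\nu(r)+2\log B(r,q)\big].$$

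*There is an estimator $\hat q$, based on $m$ i.i.d. samples from $p\in\Delta(\mathcal A)$, such that for each $p$, each $\nu\in[J]$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Psi_\nu^+(\hat q)\ge\Psi_\nu(p)-\frac{\log((J+1)/\delta)}m .$$

*Proof.* Let $r_0$ be the uniform distribution on $\mathcal A$, and let $\Psi_0=0$. We maintain positive weights $\lambda_0,\dots,\lambda_J$ with sum one, initially all equal. In each round, choose $(q,r_1,\dots,r_J)$ to maximize

$$\sum_{\nu=0}^J\lambda_\nu\big[\Psi_\nu(r_\nu)+2\log B(r_\nu,q)\big].$$

The objective is upper semicontinuous on a compact set, and it is finite when all arguments are uniform. So a maximizer exists, and it satisfies $b_\nu:=B(r_\nu,q)>0$ for all $\nu$.

The maximizing distributions have full support. Indeed, suppose $q(a)=0$, and mix $q$ with the point mass at $a$, with a small weight $h$. The term $\nu=0$ gains order $\sqrt h$, while the other terms lose at most $O(h)$. This contradicts optimality. Similarly, if $r_\nu(a)=0$, mixing $r_\nu$ with this point mass gains order $\sqrt h$ in $B(r_\nu,q)$. By concavity it loses at most $O(h)$ in $\Psi_\nu$, again a contradiction.

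Define

$$W_\nu(a)=\frac1{b_\nu}\sqrt{\frac{r_\nu(a)}{q(a)}}>0 .$$

The derivative of the objective with respect to $q(a)$ is $\sum_\nu\lambda_\nu W_\nu(a)$. By optimality it does not depend on $a$. Its mean under $q$ is $1$, so it equals $1$ for every $a$. On seeing the next sample $X$, we replace each $\lambda_\nu$ by $\lambda_\nu W_\nu(X)$. The weights stay positive and still sum to one.

Fix $\nu\in[J]$. Moving $r_\nu$ toward $p$ cannot increase the objective. By concavity of $\Psi_\nu$, this implies

$$\Psi_\nu(p)-\Psi_\nu(r_\nu)+\frac1{b_\nu}\sum_a\sqrt{\frac{q(a)}{r_\nu(a)}}\,\big(p(a)-r_\nu(a)\big)\le0 .$$

Rearranging and using $1+x\le \exp(x)$, we obtain

$$\mathbb E_{X\sim p}\Big[\frac1{W_\nu(X)}\Big]\le b_\nu^2\big(1+\Psi_\nu(r_\nu)-\Psi_\nu(p)\big)\le\exp\big(\Psi_\nu^+(q)-\Psi_\nu(p)\big).\tag{11}$$

Let $q_t$ and $W_{\nu,t}$ be the quantities in round $t$. They depend only on $X_1,\dots,X_{t-1}$. By (11) and successive conditioning,

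$$\mathbb E\prod_{t=1}^m\frac{\exp\big(\Psi_\nu(p)-\Psi_\nu^+(q_t)\big)}{W_{\nu,t}(X_t)}\le1 .$$

The product of the denominators is the ratio of the final weight to the initial weight, so it is at most $J+1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^m\big(\Psi_\nu(p)-\Psi^+_\nu(q_t)\big)\le\log\frac{J+1}\delta .$$

Finally, $B$ is jointly concave, and hence so is $\Psi_\nu(r)+2\log B(r,q)$. Its maximum over $r$, namely $\Psi_\nu^+$, is therefore concave. The lemma follows with $\hat q=\frac1m\sum_tq_t$. ∎

### D. Proof of Theorem 1

We first reduce to piecewise constant models. By homogeneity, $d$ does not change if $\mu$ is replaced by an equivalent probability measure, so we assume $\mu(\mathcal X)=1$. Each $p_i$ can be approximated in $L^1$ by densities with finitely many values. By (P2) and $d\le2$, such an approximation changes $d(p,p_i)$ by an arbitrarily small amount, uniformly in $p$.

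It is therefore enough to prove (3), with $360$ in place of $400$, for models that are constant on the cells of a finite partition $\mathcal A$. We discard cells of measure zero and identify $\Delta(\mathcal A)$ with the densities that are constant on cells.

Let $\eta=\epsilon/8$, and define

$$K^\eta(u;a,b)=\sup_{R\ge0,\ \mathbb ER=u}\mathbb E\Big[\frac{\phi(R,a)}{1+\eta}-(1+\eta)\gamma_L\phi(R,b)\Big],$$

$$F^\eta_r(j,i)=\int K^\eta(r;p_j,p_i)\,d\mu .$$

The function $K^\eta$ is finite. It is concave in $u$ because laws of $R$ can be mixed. It is continuous at $u=0$ because $\mathbb E|\phi(R,a)-a|\le u+2\sqrt{ua}$. Hence $r\mapsto F_r^\eta(j,i)$ is concave and continuous on $\Delta(\mathcal A)$.

Let $\bar p$ be the cellwise average of $p$. On each cell, take $R$ to be the value of $p$ at a $\mu$-random point of that cell. This gives

$$F^\eta_{\bar p}(j,i)\ge\frac{d(p,p_j)}{1+\eta}-(1+\eta)\gamma_Ld(p,p_i).\tag{12}$$

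Next we compare $F^\eta_r$ with $F_q$. Let $R$ have mean $v$, and put $R'=uR/v$, or $R'=u$ if $v=0$. Then $\mathbb ER'=u$, and $\mathbb E\phi(R,R')=\phi(v,u)$ by homogeneity. The triangle inequality for $\sqrt\phi$ gives

$$\frac{\phi(R,a)}{1+\eta}\le\phi(R',a)+\frac{\phi(R,R')}\eta,$$

$$(1+\eta)\phi(R,b)\ge\phi(R',b)-\Big(1+\frac1\eta\Big)\phi(R,R').$$

Since $1+\gamma_L(1+\eta)\le5$, it follows that $K^\eta(v;a,b)\le K(u;a,b)+5\phi(v,u)/\eta$. We integrate this and use $d\le4H^2\le-4\log B$. For all $r,q\in\Delta(\mathcal A)$, the result is

$$\frac\eta{10}F_r^\eta(j,i)+2\log B(r,q)\le\frac\eta{10}F_q(j,i).\tag{13}$$

The test is as follows. Record the cells of the samples, which are i.i.d. from $\bar p$. Apply Lemma 4 to the $k^2$ functions $\Psi_{j,i}(r)=\frac\eta{10}F^\eta_r(j,i)$ to obtain $\hat q$. Output the list that Lemma 3 gives for $\hat q$.

Let $p_{i^*}$ be a model closest to $p$. Take a union bound over the $k$ pairs $(j,i^*)$, and note that $k(k^2+1)\le k^4$. By Lemma 4 and (13), with probability at least $1-\delta$,

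$$F_{\hat q}(j,i^*)\ge F^\eta_{\bar p}(j,i^*)-\frac{40\log(k/\delta)}{\eta m}\qquad\text{for all }j\in[k].$$

Averaging over the list and using (10) and (12), we get

$$\frac1L\sum_{\ell=1}^L d(p,p_{j_\ell})\le(1+\eta)^2\gamma_L\,\mathrm{OPT}+\frac{40(1+\eta)\log(k/\delta)}{\eta m}.$$

Here $(1+\eta)^2\gamma_L\le\gamma_L+\epsilon$ and $40(1+\eta)/\eta\le360/\epsilon$. This proves (3).

For the second claim, return to the original models and let $p_j$ be the best entry of the list. By (3) and the assumption on $m$,

$$d(p,p_j)\le(\gamma_L+\epsilon)\,\mathrm{OPT}+\epsilon d_{\min}/13 .$$

If $\mathrm{OPT}\ge d_{\min}/13$, the right side is at most $(\gamma_L+2\epsilon)\mathrm{OPT}$. Otherwise, for a closest model $p_{i^*}$,

$$d(p_j,p_{i^*})\le2d(p,p_j)+2\,\mathrm{OPT}<\frac{2(\gamma_L+2\epsilon+1)}{13}\,d_{\min}\le d_{\min},$$

so $j=i^*$. In both cases the list is $(\gamma_L+2\epsilon)$-good. ∎

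## IV. Lower Bound on $\gamma_L^*$

We let the number of models vary independently of $L$, since this will be needed in Section VI.

**Theorem 2.** *Let $n\ge1$ and $1\le\gamma<\gamma_n$. There is a class of $n+1$ models on $[0,1]$ such that, for all $L$ and $m$, every (possibly randomized) $L$-list test satisfies*

$$\inf_p\Pr[\text{the list is }\gamma\text{-good}]\le\frac L{n+1}.$$

*Taking $n=L$ gives $\gamma_L^*\ge\gamma_L$.*

As in [4], [8], we hide mass in narrow spikes. We place one independent spike in each bin, as in [5]. The argument has three parts.

1. For each model $p_i$, we build a family $\mathcal D_i$ of targets for which every $\gamma$-good list contains $i$.
2. We show that samples from a random member of $\mathcal D_i$ look like uniform samples.
3. On uniform samples, some index appears in the list with probability at most $L/(n+1)$.

*Proof.* Let $x$ attain the maximum in the definition (2) of $\gamma_n$. Take disjoint intervals $A_1,\dots,A_{n+1}\subset[0,1]$ of a small length $\alpha$, and let $A_0$ be the rest of $[0,1]$. For $i\in[n+1]$, define

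$$
p_i=\begin{cases}0&\text{on }A_i,\\ x&\text{on }A_j,\ j\in[n+1]\setminus\{i\},\\ y_\alpha&\text{on }A_0,\end{cases}
\qquad\text{where }y_\alpha=\frac{1-nx\alpha}{1-(n+1)\alpha}.
$$

These are densities for small $\alpha$. Since $y_\alpha=1+O(\alpha)$, (P2) gives $\xi:=\mu(A_0)f(y_\alpha)=O(\alpha^2)$.

Split $A_i$ into $N$ equal bins, and split each bin into $M$ equal parts. A member of $\mathcal D_i$ is specified by choosing one part in every bin. Its density is $M$ on the chosen parts, $0$ on the rest of $A_i$, and $1$ outside $A_i$. For $p\in\mathcal D_i$ and $j\ne i$,

$$
\begin{aligned}
d(p,p_i)&=\alpha\big[1+nf(x)\big]+\xi,\\
d(p,p_j)&=\alpha\Big[\Big(1+x-\frac{\sigma(M,x)}M\Big)+1+(n-1)f(x)\Big]+\xi .
\end{aligned}
$$

The three terms in the second bracket come from $A_i$, from $A_j$, and from the other $n-1$ intervals. Neither distance depends on $N$. As $M\to\infty$ and $\alpha\to0$,

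$$\frac{d(p,p_j)}{d(p,p_i)}\longrightarrow\frac{2+x+(n-1)f(x)}{1+nf(x)}=1+\frac{s(x)}{1+nf(x)}=\gamma_n .$$

Fix $\alpha$ and $M$ so that this ratio exceeds $\gamma$. The class is now fixed, independently of $m$. For $p\in\mathcal D_i$, a list is $\gamma$-good only if it contains $i$.

Let $\mathcal D_i^m$ be the law of $m$ i.i.d. samples from a uniformly chosen member of $\mathcal D_i$. Let $\mathcal U^m$ be the law of $m$ i.i.d. uniform samples. For each sample, first reveal its location if it lies outside $A_i$, and only its bin otherwise. The revealed data have the same law under every $p\in\mathcal D_i$ as under $\mathcal U^m$. In particular, they are independent of the chosen parts.

Suppose that no bin is revealed twice. Then, under both $\mathcal D^m_i$ and $\mathcal U^m$, the unrevealed locations are conditionally independent and uniform in their bins. Two given samples share a bin with probability at most $1/N$. Hence

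$$TV(\mathcal D_i^m,\mathcal U^m)\le\frac{m^2}{2N}.$$

Now fix a test. Under $\mathcal U^m$, the probabilities that the indices $1,\dots,n+1$ appear in the list sum to at most $L$. So some index $i$ appears with probability at most $L/(n+1)$. Under $\mathcal D_i^m$, and hence under some $p\in\mathcal D_i$, it appears with probability at most $L/(n+1)+m^2/(2N)$. Letting $N\to\infty$ finishes the proof. ∎

Theorems 1 and 2 together give

$$\gamma_L^*=2+\sqrt{1+1/L}.$$

The answer is the same for each fixed $k>L$. To see this, pad the class with models supported on $[1,2]$, and take $\alpha$ small enough that $\gamma\,\mathrm{OPT}<2$.

In the Hellinger case we have $x=1+1/n$ and $y_\alpha=1$, so the region $A_0$ can be omitted. The hard models are then the uniform distributions on $n$ out of $n+1$ equal blocks. For $n=1$ these are the two models used in [8].

## V. List testing with respect to the symmetric $\chi^2$ distance

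Now let

$$d(p,q)=\chi^2(p,q)=\int\frac{(p-q)^2}{p+q}\,d\mu,$$

with $0/0=0$. This corresponds to $\sigma(a,b)=4ab/(a+b)$, and so

$$s(x)=\frac{4x}{1+x},\qquad f(x)=\frac{(1-x)^2}{1+x}.$$

The fraction in (2) becomes $4/\big(Lx+(L+1)/x+1-2L\big)$. It is largest at $x=\sqrt{1+1/L}$, which gives

$$\gamma_L=1+\frac4{1+2\sqrt{L(L+1)}-2L}.\tag{14}$$

**Theorem 3.** *Theorems 1 and 2 hold for the symmetric $\chi^2$ distance, with $\gamma_L$ given by (14). Hence (14) is the optimal slack factor for lists of size $L$.*

*Proof.* We need to verify (P1)–(P3) and Lemma 1. Property (P1) is elementary. Property (P2) follows from the identities

$$\phi(a,b)=2\int_0^\infty\big(a\exp(-at)-b\exp(-bt)\big)^2dt=\frac{(\sqrt a+\sqrt b)^2}{a+b}\,(\sqrt a-\sqrt b)^2 .$$

Property (P3) holds because $\gamma_1=(11+8\sqrt2)/7$ and $2\sqrt{L(L+1)}-2L$ increases strictly to $1$.

*Lemma 1(i).* Take $x_0=2$ and $\theta=1$. On $[2,\infty)$ we have $s'\le4/9\le f'$, so (6) holds. It remains to show that, for $x\le2$,

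$$D_R(x)-3D_R(y)\le s(x)z(y)+e(y).$$

This is immediate if $x=0$ or $y=0$, because $D_R(x)\le s(x)$ and $z(0)=1$. For $x,y>0$ there are three cases.

*Case 1: $y>9$.* Then $D_R(x)\le s(2)=8/3<f(9)-f(2)\le e(y)$.

*Case 2: $x\le y\le9$.* Subtracting $\sigma(\cdot,x)$ from its tangent line at $1$, and using $\mathbb ER=1$, gives

$$D_R(x)=\kappa(x)\,\mathbb E\Big[(R-1)^2\frac x{R+x}\Big],\qquad \kappa(x)=\frac{4x}{(1+x)^2}\le1 .$$

The expectation is nondecreasing in $x$. If $y\le1$, then $\kappa(x)\le\kappa(y)$. If $1\le y\le9$, then $3\kappa(y)\ge3\kappa(9)>1\ge\kappa(x)$. In either event, $D_R(x)\le3D_R(y)$.

*Case 3: $y<x$.* Let $\beta=s(y)/s(x)\in(0,1)$ and $U=\sigma(R,x)/s(x)$. For $r>0$, the difference $1/\sigma(r,y)-1/\sigma(r,x)$ does not depend on $r$. It therefore equals $1/s(y)-1/s(x)$, which gives

$$\sigma(R,y)=s(x)\,\frac{\beta U}{\beta+(1-\beta)U}.$$

This identity also holds when $R=0$, and its right side is concave in $U$. Put $\tau=\mathbb EU\in[0,1]$ and $v=\beta+(1-\beta)\tau\in[\beta,1]$. Then $D_R(x)=s(x)(1-\tau)$, and Jensen's inequality gives

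$$D_R(y)\ge s(x)\Big(\beta-\frac{\beta\tau}v\Big)=s(x)\,\frac{\beta^2(1-\tau)}v .$$

Since $1-\tau=(1-v)/(1-\beta)$,

$$D_R(x)-3D_R(y)\le s(x)\,\frac{(1-v)(1-3\beta^2/v)}{1-\beta}.\tag{15}$$

If $\sqrt3\beta\ge1$, the right side is at most $0$ and we are done. So assume $\sqrt3\beta<1$. As $v+3\beta^2/v\ge2\sqrt3\beta$, the numerator in (15) is at most $(1-\sqrt3\beta)^2$.

Let $w=y/(1+y)=s(y)/4$. From $s(x)\le8/3$ we get $\beta\ge3w/2$. This implies $w<1/2$, so $y<1$ and $z(y)=(1-2w)^2/(1-w)$. It also implies $(\sqrt3-1)\beta\ge w$. With $h=\beta-w\ge0$, we therefore have

$$0<1-\sqrt3\beta\le(1-2w)-h .$$

Consequently,

$$\frac{(1-\sqrt3\beta)^2}{1-\beta}\le(1-2w)\,\frac{(1-2w)-h}{(1-w)-h}\le\frac{(1-2w)^2}{1-w}=z(y).$$

Together with (15), this settles Case 3.

*Lemma 1(ii).* We have

$$\pi s(x)-gf(x)=4(\pi+g)-\frac{4(\pi+g)}{1+x}-g(1+x).$$

This is largest at $1+x=2\sqrt{1+\pi/g}$. Hence

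$$G(\pi)=4(\pi+g)-4\sqrt{g(\pi+g)}=\pi\,\Gamma(\pi),\qquad \Gamma(\pi):=4-\frac4{1+\sqrt{1+\pi/g}} .$$

The function $\Gamma$ is increasing and concave, with $\Gamma'(0)=1/(2g)$. By (2), $\max_x[s(x)-gLf(x)]=g$. Thus $G(1/L)=g/L$, that is, $\Gamma(1/L)=g$. Bounding $\Gamma$ by its tangent at $1/L$ proves the claim, with $c=\Gamma'(1/L)\le1/4$. ∎

For $L=1$, the value $(11+8\sqrt2)/7$ exceeds the lower bound $3$ of [8]. The gain comes from the common region $A_0$ in Section IV. It absorbs the normalization of the models at a cost of second order, which allows the choice $x=\sqrt2$ in place of $x=2$.

## VI. Alternative Formulation of Robustness

So far we have required the success probability to approach one. We can instead fix the slack and the list size, and ask how likely a test is to succeed. Define

$$S(\gamma,L)=\inf_{\mathcal P}\ \sup_{m,\ \text{tests}}\ \inf_p\ \Pr[\text{the list is }\gamma\text{-good}],$$

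where $\mathcal P$ ranges over finite classes and the tests are randomized $L$-list tests. Set $\gamma_0=\infty$.

**Theorem 4.** *For either distance, and for all $L,n\ge1$,*

$$S(\gamma,L)=\min\Big\{1,\frac Ln\Big\}\qquad\text{whenever }\gamma_n<\gamma<\gamma_{n-1}.$$

*Moreover, $S(\gamma,L)=0$ for $1\le\gamma\le3$.*

*Proof.* Let $\gamma>\gamma_n$. By Theorem 1 (or Theorem 3), for each class and each $\delta>0$, some $n$-list test succeeds with probability at least $1-\delta$. If $L\ge n$, output its list, padded with repetitions. If $L<n$, keep $L$ of its $n$ positions, chosen uniformly at random. Letting $\delta\to0$ gives $S(\gamma,L)\ge\min\{1,L/n\}$.

The reverse inequality is trivial for $n=1$. For $n\ge2$ it follows from Theorem 2 (or Theorem 3), with $n-1$ in place of $n$.

If $\gamma\le3$, then $\gamma<\gamma_n$ for every $n$. Hence $S(\gamma,L)\le L/(n+1)$ for every $n$, and so $S(\gamma,L)=0$. ∎

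Lists thus also govern tests that give a single answer. In the Hellinger case, such a test can succeed with probability approaching $1$ when $\gamma>2+\sqrt2$. The best probability is $1/2$ between $2+\sqrt{3/2}$ and $2+\sqrt2$, it is $1/3$ between $2+\sqrt{4/3}$ and $2+\sqrt{3/2}$, and so on.

## VII. Discussion

We have not decided what happens exactly at the thresholds $\gamma=\gamma_L$. Our test is also not computationally efficient, since the partition used to construct $\hat q$ may have a size exponential in $k$.

The lists we produce for different values of $L$ need not be nested. It would be interesting to know how much is lost if they must be the prefixes of one ranking of the models.

Finally, formula (2) gives the optimal slack for any distance that satisfies (P1)–(P3) and Lemma 1. We do not know the full class of $f$-divergences for which it is correct.

## References

[1] P. Elias, "List decoding for noisy channels," Tech. Rep. 335, Research Laboratory of Electronics, MIT, 1957.

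[2] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "Minimum probability of error of list M-ary hypothesis testing," arXiv:2110.14608, 2021.

[3] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[4] O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in *Conference on Learning Theory*, pp. 318–341, 2019.

[5] A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal, "How fast can you find a good hypothesis?" in *Conference on Learning Theory*, 2026. arXiv:2509.03734.

[6] A. T. Suresh, "Robust hypothesis testing and distribution estimation in Hellinger distance," in *International Conference on Artificial Intelligence and Statistics*, pp. 2962–2970, 2021.

[7] Y. Baraud, "Estimator selection with respect to Hellinger-type risks," *Probability Theory and Related Fields*, vol. 151, pp. 353–401, 2011.

[8] E. Modak, S. Balakrishnan, and A. T. Suresh, "On robust hypothesis testing with respect to the Hellinger distance," arXiv:2510.16750, 2025.

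[9] L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 42, pp. 273–325, 2006.

[10] Y. Baraud, L. Birgé, and M. Sart, "A new method for estimation and model selection: ρ-estimation," *Inventiones Mathematicae*, vol. 207, pp. 425–517, 2017.

[11] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *ACM Symposium on Theory of Computing*, 2017.

[12] H. P. Young, "The evolution of conventions," *Econometrica*, vol. 61, pp. 57–84, 1993.

[13] S. Kale, A. Shaeiri, and K. Talwar, "Statistically optimal and near linear time hypothesis selection," arXiv:2611.30003, 2026.

[14] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, and L.-Y. Zou, "A good way to find good hypotheses," arXiv:2612.03066, 2026.

[15] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *The Annals of Statistics*, vol. 27, pp. 1564–1599, 1999.
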